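\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\mocc}{\ensuremath{\mathsf{MOCC}}}
\newcommand{\moac}{\ensuremath{\mathsf{MOAC}}}

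\title{$\tO(\epsilon^{-3/2})$ Sample Complexity of Multi-Objective\\ Reinforcement Learning without Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finite-time stationarity guarantees in multi-objective reinforcement learning (MORL) rely on Lipschitz policy gradients. Under this assumption, the actor-critic method of \citet{moac} reduces the squared Pareto-stationarity gap to $\epsilon$ plus a critic approximation error with $\tO(\epsilon^{-2})$ samples. We show that a better rate is possible with no smoothness at all. If the log-policy is merely Lipschitz in its parameter, then $\tO(\epsilon^{-3/2}\log(|\cS||\cA|))$ transitions suffice to reach a gap of $\epsilon$. This holds on a single trajectory for average rewards, and with restarts for discounted rewards. The result has two further features: (a) it has no approximation error and no dependence on the parameter dimension or the number of objectives; (b) for nondifferentiable policies, it gives approximate Clarke stationarity at the returned parameter itself. We also prove that, without smoothness, some dependence on the number of states is unavoidable. The guarantee is statistical: the algorithm is not computationally efficient.
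\end{abstract}

\section{Introduction}

\textbf{1) Background and Motivation:}
An MORL agent receives $M$ reward signals and must serve all of them with one policy $\pi_\theta$. Its problem is
\[
\max_{\theta\in\R^d}\ \J(\theta)=\big(J^1(\theta),\dots,J^M(\theta)\big)^\top ,
\]
where $J^i$ is the long-run value of the $i$-th reward. The objectives are nonconcave and may conflict. The usual goal is therefore an $\epsilon$-Pareto-stationary policy, at which some convex combination of the gradients has squared norm at most $\epsilon$. All stationarity rates in this paper are expressed in this squared-norm convention.

\citet{moac} proved that their algorithm \moac{} attains an expected gap of $\epsilon+\mathcal O(\zeta_{\rm approx})$ with $\mathcal O(\epsilon^{-2}\log\epsilon^{-1})$ samples, where $\zeta_{\rm approx}$ is the approximation error of a linear critic. Besides geometric mixing and a bounded score function, they assume continuously differentiable policies, well-conditioned critic features and $L_J$-Lipschitz gradients. Their bound is proportional to $L_J$. The established route to a faster rate is variance reduction, which requires still more smoothness. This paper asks how many samples are needed when smoothness is removed instead.

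\medskip\noindent\textbf{2) Technical Challenges:}
Two obstacles arise.
\begin{itemize}
\item[a)] Without smoothness, the gradient at one parameter says nothing about the gradient at a nearby one. There is no safe step size, and differences of gradient estimates need not be small. One can compute a stationary point of an estimated model, but this point is selected by the data, and it may be exactly where the estimate is wrong.
\item[b)] One can check the model at that point, repair it and repeat. For gradient accuracy $\beta\asymp\sqrt\epsilon$, this may take order $\beta^{-2}$ repairs. These cost order $\beta^{-4}$ fresh samples, or $\beta^{-3}$ with differentially private data reuse. Moreover, data from one policy describe only a region around it, and order $\beta^{-1}$ regions may have to be visited. To improve on $\epsilon^{-2}$ in this way, the repairs must be made cheaper.
\end{itemize}

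\noindent\textbf{3) Main Contributions:}
We introduce \mocc, a \underline{m}ulti-\underline{o}bjective method with a \underline{c}alibrated \underline{c}ritic.
\begin{itemize}
\item \mocc{} finds an $\epsilon$-Pareto-stationary policy with $\tO(\epsilon^{-3/2}\log(|\cS||\cA|))$ transitions (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}). Compared with the main theorem of \citet{moac}, this lowers the exponent, removes $\zeta_{\rm approx}$, and drops the assumptions on differentiability, Lipschitz gradients and critic features. With an additive $M$ in the factor in front of $\epsilon^{-3/2}$, it also ensures that no update decreases any objective.
\item The main tool is a critic that performs all the repairs within a region with $\tO(\beta^{-2})$ samples (Theorem~\ref{thm:critic}). It selects whole sequences of repairs at once, so that each fresh batch halves a bound on the improvement still available.
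\item Without smoothness, no sample bound can be independent of $|\cS|$, even for one parameter and two actions (Proposition~\ref{prop:lower}).
\end{itemize}

\section{Related Work}

We review the closest guarantees first and then the sources of our techniques.

\medskip\noindent\textbf{1) Multi-Objective Reinforcement Learning:}
\citet{mtac} analyze conflict-avoidant actor-critic methods and obtain $\mathcal O(\epsilon^{-5})$ or $\mathcal O(\epsilon^{-3})$ samples per task. \citet{mocha} add weighted-Chebyshev preferences to \moac{} at the rate $\tO(\epsilon^{-2})$. Both works use smoothness and retain a critic approximation error. For the different goal of global optimality under all linear preferences, \citet{wang26} gives near-minimax bounds with a generative model; these are at least linear in $|\cS||\cA|$.

\medskip\noindent\textbf{2) Variance Reduction and Nonsmooth Optimization:}
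The rate $\epsilon^{-3/2}$ is known for single-objective policy gradient with independent episodes \citep{shen,srvr,defpg}. These results assume a smooth objective and additional regularity of the policy. In multi-objective stochastic optimization, \citet{clipvr} obtain this rate under mean-square generalized smoothness. \citet{defpg} also prove that $\Omega(\epsilon^{-2})$ queries are needed with bounded-variance feedback alone, in a black-box model that hides states and actions. Our result shows that this barrier does not extend to observed trajectories when a factor $\log(|\cS||\cA|)$ is allowed.

For Lipschitz objectives, local oracle methods cannot efficiently find points with a small subgradient \citep{zhang,ks}. The standard substitute averages gradients over a ball, at a cost inversely proportional to its radius \citep{cmo}. \citet{areces} study stationarity for stochastic convex problems and raise the question of convergence rates. We know of no published stationarity bound for policy optimization that is free of both smoothness constants and polynomial dependence on $|\cS||\cA|$.

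\medskip\noindent\textbf{3) Calibration and Adaptive Data Analysis:}
Repairing a distribution by a multiplicative update whenever it fails a test is the idea behind private multiplicative weights \citep{pmw}. Similar repairs underlie multicalibration \citep{hkrr} and outcome indistinguishability \citep{oi}, where tests may inspect the learned model. On a domain $\cX$, differential privacy answers $k$ adaptive queries to accuracy $\beta$ with $\tO(\sqrt{\log|\cX|}\log k/\beta^{3})$ samples \citep{bassily}. \citet{lyu} show that this is essentially optimal for mechanisms that are also accurate on their own sample. Our critic has no such requirement, and it knows the rule that generates its tests. Its analysis uses minimum description length estimation \citep{barron} and localization over star-shaped classes \citep{bbm}. Our actor combines the max-min criterion of multi-gradient descent \citep{fliege,desideri}, the norm penalty of \citet{ekeland}, and importance-weighted optimization near the sampling policy \citep{trpo,pois}.

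\section{A Multi-Objective Framework with a Calibrated Critic}

Section~\ref{sec:model} states the model. Section~\ref{sec:segments} expresses the objectives through short trajectory segments, and Section~\ref{sec:alg} describes the algorithm.

\subsection{Preliminaries of MORL}\label{sec:model}

\textbf{1) System Model:}
The state space $\cS$ and action space $\cA$ are finite, with $|\cA|\ge2$. The transition kernel and the rewards $r^i(s,a)\in[0,r_{\max}]$, $i\in[M]$, are unknown. The learner knows the policy class and the constants in the two assumptions below. All vector norms are Euclidean.

\begin{assumption}[Policy]\label{ass:policy}
For all $s$ and $a$, $\pi_\theta(a|s)$ is positive and $\theta\mapsto\log\pi_\theta(a|s)$ is $C_\psi$-Lipschitz on $\R^d$.
\end{assumption}

For differentiable policies, this is the bounded-score condition in Assumption~3(a) of \citet{moac}. It also covers nondifferentiable policies, such as a softmax over a ReLU layer with bounded inputs and fixed output weights.

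\medskip\noindent\textbf{2) Problem Statement:}
In the \emph{average reward} setting and the \emph{discounted reward} setting, respectively,
\[
J^i(\theta)=\lim_{n\to\infty}\frac1n\,\E_\theta\sum_{h=1}^n r^i(s_h,a_h),
\qquad
J^i(\theta)=\E_\theta\sum_{h\ge1}(\gamma^i)^h r^i(s_h,a_h).
\]
In the second formula, $\gamma^i\in(0,1)$ and $s_1$ has a fixed law $\nu$.

\begin{assumption}[Sampling]\label{ass:sampling}
In the average reward setting, the learner follows one trajectory. There are $\kappa\ge1$ and $\rho\in[\frac12,1)$ such that, for every $\theta$, the state chain $P_\theta$ has a stationary law $d_\theta$ and
$\max_s\|P_\theta^h(s,\cdot)-d_\theta\|_{TV}\le\kappa\rho^h$ for all $h\ge0$.
In the discounted setting, the learner may restart from $\nu$, and we put $\kappa=1$ and $\rho=\max\{\frac12,\gamma^1,\dots,\gamma^M\}$.
\end{assumption}

The mixing bound is that of \citet[Lemma~2]{moac}, whose theorem also uses it uniformly in $\theta$. Their pseudocode has no restarts. We use restarts in the discounted setting, as \citet{mtac} do, because that objective depends on $\nu$. If $\nu$ is replaced by $d_\theta$, each discounted objective is a fixed multiple of the average reward, and our single-trajectory result applies after rescaling the rewards.

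Let $\tau=1/(1-\rho)$. Let $J_{\max}=r_{\max}$ for average rewards and $J_{\max}=\tau r_{\max}$ for discounted rewards.

\medskip\noindent\textbf{3) Performance Metric:}
Each $J^i$ is Lipschitz by Lemma~\ref{lem:trunc} below. We write $\partial$ for the Clarke subdifferential.

\begin{definition}[$\epsilon$-Pareto stationarity]
A parameter $\theta$ is $\epsilon$-Pareto stationary if
\[
\Gamma(\theta):=\dist\Big(0,\ \conv\bigcup_{i\in[M]}\partial J^i(\theta)\Big)^2\le\epsilon .
\]
\end{definition}

For continuously differentiable policies, $\Gamma(\theta)$ is the minimum of $\|\nabla\J(\theta)\lambda\|^2$ over probability vectors $\lambda$. This is the quantity bounded by \citet{moac}.

The user supplies a list $\Lambda=(\lambda^1,\dots,\lambda^m)$ of probability vectors on $[M]$. These are the preferences whose values must not decrease. Define
\[
U^j(\theta)=\frac{\langle\lambda^j,\J(\theta)\rangle}{J_{\max}}\in[0,1],
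\qquad
\Gamma_\Lambda(\theta)=J_{\max}^2\,\dist\Big(0,\ \conv\bigcup_{j\in[m]}\partial U^j(\theta)\Big)^2 .
\]
The subdifferential sum rule gives $\Gamma\le\Gamma_\Lambda$ for every list $\Lambda$.

\subsection{Segment Representation of the Objectives}\label{sec:segments}

Give a segment $(s_1,a_1,\dots,s_H,a_H)$ the payoffs
\[
y^j=\frac1{J_{\max}}\sum_i\lambda^j_i\,r^i(s_H,a_H)
\qquad\text{or}\qquad
y^j=\frac1{J_{\max}}\sum_i\lambda_i^j\sum_{h=1}^H(\gamma^i)^h r^i(s_h,a_h)
\]
in the average and discounted settings, respectively. Both lie in $[0,1]$. Let $U_H^j(\theta)$ be the mean of $y^j$ under $\pi_\theta$ when $s_1$ has a fixed law. This law is $\nu$ in the discounted setting and arbitrary in the average setting.

\begin{lemma}[Truncation]\label{lem:trunc}
The function $U^j-U^j_H$ is $E_H$-Lipschitz on $\R^d$, where $E_H=2C_\psi\kappa^2\rho^{H-2}(H+\tau)$. The function $U^j$ is $7C_\psi\kappa^2\tau$-Lipschitz.
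\end{lemma}

Given $\epsilon$, set
\begin{equation}\label{eq:params}
\alpha=\frac{\sqrt\epsilon}{5J_{\max}},\quad
H=\min\{h\ge1:E_h\le\alpha\},\quad
R=\frac1{HC_\psi},\quad
G=eHC_\psi,\quad
T=\Big\lfloor\frac1{\alpha R}\Big\rfloor+1 .
\end{equation}
In round $t$ the learner runs $\pi_{\theta_t}$. For each segment it draws conditionally independent bits $b^j\sim\mathrm{Bernoulli}(y^j)$ and records
\[
x=(s_1,a_1,\dots,s_H,a_H,b^1,\dots,b^m)\in\cX:=(\cS\times\cA)^H\times\{0,1\}^m .
\]
Let $p_t$ be the law of this record when $s_1\sim d_{\theta_t}$ (average setting) or $s_1\sim\nu$ (discounted setting). In round $t$, $U_H^j$ refers to the same initial law. The functions
\[
F^j(\theta;x)=b^j\prod_{h=1}^H\frac{\pi_\theta(a_h|s_h)}{\pi_{\theta_t}(a_h|s_h)}
\]
are known to the learner, and a change of measure gives $\E_{p_t}F^j(\theta;x)=U_H^j(\theta)$. On the ball $\cB_t=\{\theta:\|\theta-\theta_t\|\le R\}$, the logarithm of the product is $HC_\psi$-Lipschitz and at most $1$. Hence every $F^j(\cdot\,;x)$ is $G$-Lipschitz on $\cB_t$.

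\subsection{The Proposed \mocc{} Algorithmic Framework}\label{sec:alg}

In each round, the critic produces a distribution $\mu$ on $\cX$, and the actor optimizes as if $\mu$ were $p_t$. The two distributions may be far apart. They need to agree only on the quantities that justify the actor's response to $\mu$.

\medskip\noindent\textbf{1) The Critic Step:}
A \emph{test rule} is a known map that assigns to each distribution $\mu$ on $\cX$ functions $q^0_\mu,\dots,q^m_\mu$ from $\cX$ to the unit ball of $\R^d$. No continuity in $\mu$ is assumed. We call $\mu$ \emph{$\beta$-calibrated} for $p$ if
\begin{equation}\label{eq:cal}
\|\E_p\,q^j_\mu-\E_\mu\, q^j_\mu\|\le\beta\qquad\text{for } j=0,\dots,m .
\end{equation}
Given $\beta\in(0,1]$ and $\delta'\in(0,1)$, put
\begin{gather*}
L=\sqrt{2\log(256/\beta)},\qquad \eta=\frac{\beta}{32L^2},\qquad c=\frac{\eta\beta}{48},\qquad B=\log\frac{|\cX|}{c},\\
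\ell=\lceil B/c\rceil,\qquad I=\lceil\log_2(2B/c)\rceil,\qquad K=I\ell,\qquad c_i=(1+i/I)\,c .
\end{gather*}
Let $N$ be the least positive integer such that $W=(m+1)N+K$ satisfies
\begin{equation}\label{eq:N}
(m+1)(K+1)W^K(15/16)^N\le\delta'/2 .
\end{equation}
Finally, let $\iota=\log(8IW/\delta')$ and $D=\lceil12000\,BI^2\iota/c\rceil$.

The critic draws independent uniform sign vectors $\sigma_{k,n}\in\{\pm1\}^d$ for $k\in[K+1]$ and $n\in[N]$. A \emph{program} is a finite word of instructions. It starts from the uniform distribution $\mu_{(0)}$, and its $k$-th instruction turns $\mu=\mu_{(k-1)}$ into $\mu_{(k)}$ in one of two ways.
\begin{itemize}
\item $\mathrm{Tilt}(j,n)$, for $0\le j\le m$ and $n\in[N]$, is allowed when $k\le K+1$. Let $\phi(x)$ be $\langle\sigma_{k,n},q^j_\mu(x)\rangle$ clipped to $[-L,L]$, and set
\begin{equation}\label{eq:tilt}
\mu_{(k)}(x)=(1-c)\,\mu(x)\big(1+\eta(\phi(x)-\E_\mu\phi)\big)+c/|\cX| .
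\end{equation}
\item $\mathrm{Average}(h)$, for $0\le h<k$, sets $\mu_{(k)}=(\mu+\mu_{(h)})/2$.
\end{itemize}
Write $\mu_z$ for the output of program $z$, $|z|$ for its length, and $zu$ for $z$ followed by an extension $u$. Since $2\eta L\le\frac12$, every $\mu_z$ is a probability distribution with all masses in $[e^{-B},1]$.

\begin{algo}[\mocc{} critic]\label{alg:critic}
Let $z_0$ be the empty program. For $i=0,\dots,I-1$, take $D$ fresh samples $x_1,\dots,x_D$, choose
\[
\hat u\in\arg\max_{|u|\le\ell}\ \Big\{\frac1D\sum_{k=1}^D\log\mu_{z_iu}(x_k)-c_{i+1}|u|\Big\},
\]
and set $z_{i+1}=z_i\hat u$. Output $\mu_{z_I}$.
\end{algo}

\noindent\textbf{2) The Actor Step:}
For a distribution $\mu$, let $\hat U^j_\mu(\theta)=\E_\mu[F^j(\theta;x)-F^j(\theta_t;x)]$ be the predicted gain. The actor's response is
\begin{equation}\label{eq:actor}
\theta(\mu)\in\arg\max_{\theta\in\cB_t}\Big\{\min_{j\in[m]}\hat U^j_\mu(\theta)-3\alpha\|\theta-\theta_t\|\Big\}.
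\end{equation}
The maximum exists by continuity. Let $\F^j(\theta)=(F^j(\theta;x))_{x\in\cX}$. We regard a matrix $Z$ in the generalized Jacobian $\partial\F^j(\theta)$ as a function $\cX\to\R^d$ that returns its rows. For continuously differentiable policies, $Z(x)=\nabla F^j(\theta;x)$.

\begin{lemma}[Certificate]\label{lem:cert}
If $\theta(\mu)$ is interior to $\cB_t$, there are a probability vector $\omega$ on $[m]$ and matrices $Z^j\in\partial\F^j(\theta(\mu))$ such that $\|\sum_j\omega_j\E_\mu Z^j\|\le3\alpha$. All rows satisfy $\|Z^j(x)\|\le G$.
\end{lemma}

Fix deterministic choices in \eqref{eq:actor} and Lemma~\ref{lem:cert}. The test rule of round $t$ is
\begin{equation}\label{eq:tests}
q^0_\mu(x)=\frac1G\sum_j\omega_jZ^j(x),\qquad
q^j_\mu(x)=\frac{F^j(\theta(\mu);x)-F^j(\theta_t;x)}{G\,\|\theta(\mu)-\theta_t\|}\quad(j\in[m]).
\end{equation}
We set $q^0_\mu=0$ when $\theta(\mu)$ is on the boundary, and $q^j_\mu=0$ for $j\in[m]$ when $\theta(\mu)=\theta_t$. Scalars are placed in the first coordinate of $\R^d$. All these tests have norm at most $1$.

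\begin{algo}[Overall \mocc{} framework]\label{alg:main}
Set $\beta=\alpha/G$ and $\delta'=\delta/(2T)$. Let $H_0$ be the least nonnegative integer with $ID\kappa\rho^{H_0}\le\delta'$. Start from any $\theta_1$. For $t=1,\dots,T$:
\begin{enumerate}
\item Collect $ID$ records under $\pi_{\theta_t}$. Before each record, run $\pi_{\theta_t}$ for $H_0$ unrecorded steps (average setting) or restart (discounted setting).
\item \emph{Critic step:} obtain $\mu_t$ from Algorithm~\ref{alg:critic}, using these records, fresh sign vectors and the rule \eqref{eq:tests}.
\item \emph{Actor step:} set $\theta_{t+1}=\theta(\mu_t)$. Stop if $\|\theta_{t+1}-\theta_t\|<R$.
\end{enumerate}
Output the last parameter computed, denoted by $\hat\theta$.
\end{algo}

\section{Pareto Stationarity and Sample Complexity of \mocc}

We state the guarantee for the critic first and then the guarantee for the full method. The proofs are in the Appendix.

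\subsection{Theoretical Results for the Critic}

\begin{theorem}\label{thm:critic}
Fix any test rule and any distribution $p$ on $\cX$. Given independent samples from $p$, Algorithm~\ref{alg:critic} returns a $\beta$-calibrated distribution with probability at least $1-\delta'$. It uses
\[
ID=\tO\big(\beta^{-2}\log|\cX|\big)
\]
samples, where $\tO$ hides powers of logarithms of $1/\beta$, $1/\delta'$, $m$ and $\log|\cX|$.
\end{theorem}

The proof has two parts. First, a failed test yields a tilt that raises the expected log-likelihood by at least $4c$. Second, after $I$ stages no single instruction can raise it by more than $3c$. The averaging instructions are needed for the second part. If an extension moves the distribution far without much loss of likelihood, then averaging with the starting distribution produces a large gain. When only a small gain remains, all competitive extensions must therefore have small variance, and they can be compared accurately.

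\subsection{Theoretical Results for the \mocc{} Framework}

From here on, $\tO$ hides powers of logarithms of $\kappa$, $\tau$, $m$, $1/\delta$, $C_\psi J_{\max}/\sqrt\epsilon$ and $\log(|\cS||\cA|)$. It hides no dependence on $d$ or $M$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:policy} and~\ref{ass:sampling} hold, let $0<\epsilon\le(C_\psi J_{\max})^2$, and let $\delta\in(0,1)$. Algorithm~\ref{alg:main} runs at most $T=\tO(\tau C_\psi J_{\max}\epsilon^{-1/2})$ policies and uses at most
\begin{equation}\label{eq:main}
\tO\left(\frac{\tau^4\big(\tau\log(|\cS||\cA|)+m\big)\,(C_\psi J_{\max})^3}{\epsilon^{3/2}}\right)
\end{equation}
transitions. With probability at least $1-\delta$, both of the following hold:
\begin{itemize}
\item[(a)] $\Gamma(\hat\theta)\le\Gamma_\Lambda(\hat\theta)\le\epsilon$;
\item[(b)] $\langle\lambda^j,\J(\theta_{t+1})-\J(\theta_t)\rangle\ge\frac15\sqrt\epsilon\,\|\theta_{t+1}-\theta_t\|$ for every $j\in[m]$ and every executed round $t$.
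\end{itemize}
\end{theorem}

\begin{remark}
The list $\Lambda$ governs the treatment of conflicts. With $m=1$, the method works with one prescribed weighted sum, and \eqref{eq:main} is independent of $M$. If $\Lambda$ lists the $M$ coordinate vectors, no weights are prescribed. The weights then emerge from \eqref{eq:actor}, and on the event of the theorem each nonzero update strictly improves all $M$ objectives.
\end{remark}

\begin{remark}
For fixed remaining constants and $m=1$, \eqref{eq:main} is smaller than $\epsilon^{-2}$ whenever $\log(|\cS||\cA|)$ is below $\epsilon^{-1/2}$ by a polylogarithmic factor. This includes state spaces that are exponentially large in a power of $1/\epsilon$. The number of policies run also falls, from order $L_J/\epsilon$ for \moac{} to $\tO(\epsilon^{-1/2})$. We have not optimized the power of $\tau$.
\end{remark}

The next statement has the same form as the guarantee of \citet{moac}.

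\begin{corollary}\label{cor:main}
Under the conditions of Theorem~\ref{thm:main}, take $m=1$ and $\delta=\epsilon/(7C_\psi\kappa^2\tau J_{\max})^2$. Then $\E[\Gamma(\hat\theta)]\le2\epsilon$, and the number of transitions is
\[
\tO\big(\tau^5(C_\psi J_{\max})^3\,\epsilon^{-3/2}\log(|\cS||\cA|)\big).
\]
\end{corollary}

The bound for \moac{} has no explicit dependence on $|\cS|$. This property cannot be kept once the smoothness constant is removed.

\begin{proposition}\label{prop:lower}
For each $k\ge1$ there are a continuously differentiable policy class and a family of average-reward MDPs with the following properties. Assumptions~\ref{ass:policy} and~\ref{ass:sampling} hold with $|\cS|=3^k$, $|\cA|=2$, $d=C_\psi=r_{\max}=\kappa=1$ and $\rho=\frac12$. If a learner uses at most $n$ transitions and returns a $\frac1{100}$-Pareto-stationary parameter with probability at least $\frac12$ on every MDP in the family, then $n>\log_4(k/2)$. Thus $\Omega(\log\log|\cS|)$ transitions are necessary.
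\end{proposition}

\section{Conclusion and Future Work}

A Lipschitz log-policy is enough to reach $\epsilon$-Pareto stationarity with $\tO(\epsilon^{-3/2})$ samples and logarithmic dependence on the size of the MDP. This result concerns samples only. The critic searches exponentially many programs and the actor solves a nonconvex problem globally, so we report no experiments. Three questions are not settled here: whether structured policy classes admit an efficient version, a matching lower bound in $\epsilon$, and the exact dependence on $|\cS|$ between $\log\log|\cS|$ and $\log|\cS|$.

\appendix
\section*{Appendix}

We write $\mathbb B$ for the closed unit ball, and total variation is half the $\ell_1$ distance. Ties are broken by fixed rules. Every random variable used by the algorithm takes finitely many values, so no measurability issue arises.

\section{Supporting Lemmas}

We use the following facts from \citet{clarke} about locally Lipschitz functions on $\R^d$.
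\begin{itemize}
\item[(C1)] The set $\partial f(\theta)$ is nonempty, compact and convex. It lies in $C\mathbb B$ if $f$ is $C$-Lipschitz near $\theta$. Also $\partial(af)=a\,\partial f$ for $a\in\R$, and $\partial(f_1+f_2)\subseteq\partial f_1+\partial f_2$ (Propositions 2.1.2, 2.3.1 and 2.3.3).
\item[(C2)] At a local minimizer, $0\in\partial f(\theta)$. For a finite family, $\partial(\max_jf_j)\subseteq\conv\bigcup_j\partial f_j$ (Propositions 2.3.2 and 2.3.12).
\item[(C3)] For vector-valued $\F$, the generalized Jacobian $\partial\F(\theta)$ is the convex hull of the limits of Jacobians along sequences of differentiability points tending to $\theta$. For every vector $v$, there is equality $\partial(v^\top\F)(\theta)=\{Z^\top v:Z\in\partial\F(\theta)\}$ (Definition 2.6.1 and Theorem 2.6.6).
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:trunc}]
Drop the index $j$. By Rademacher's theorem, for almost every $\theta$ all the scores $\psi(s,a)=\nabla\log\pi_\theta(a|s)$ exist. They satisfy $\|\psi\|\le C_\psi$ and $\sum_a\pi_\theta(a|s)\psi(s,a)=0$. At each such $\theta$ we construct a vector $\bar g$ such that
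\begin{equation}\label{eq:gbar}
\|\nabla U_H(\theta)-\bar g\|\le E_H\qquad\text{for all }H\ge1 .
\end{equation}

\emph{Average rewards.} Let $\bar r=\sum_i\lambda_ir^i/J_{\max}$ and
$Q_k(s,a)=\E_\theta[\bar r(s_{k+1},a_{k+1})\mid s_1=s,a_1=a]-U(\theta)$.
Assumption~\ref{ass:sampling} gives $|Q_k|\le\kappa\rho^{k-1}$ for $k\ge1$, and this also holds for $k=0$. Differentiating the law of the segment and using that scores have mean zero,
\[
\nabla U_H(\theta)=\sum_{h=1}^H\E_\theta\big[\psi(s_h,a_h)\,Q_{H-h}(s_h,a_h)\big].
\]
Put $\bar g=\sum_{k\ge0}\E_{s\sim d_\theta,a\sim\pi_\theta}[\psi(s,a)Q_k(s,a)]$. The law of $s_h$ is within $\kappa\rho^{h-1}$ of $d_\theta$. Replacing it by $d_\theta$ changes the $h$-th term by at most $2C_\psi\kappa^2\rho^{H-2}$. The terms of $\bar g$ with $k\ge H$ contribute at most $C_\psi\kappa\rho^{H-1}\tau$. This proves \eqref{eq:gbar}.

\emph{Discounted rewards.} The contribution $\bar r_h$ of step $h$ to the payoff lies in $[0,(1-\rho)\rho^h]$. Hence $\|\nabla\E_\theta\bar r_h\|\le hC_\psi(1-\rho)\rho^h$. With $\bar g=\sum_{h\ge1}\nabla\E_\theta\bar r_h$, the error in \eqref{eq:gbar} is at most
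$C_\psi(1-\rho)\sum_{h>H}h\rho^h=C_\psi\rho^{H+1}(H+\tau)\le E_H$.

In both settings, $U_{H'}-U_H$ is locally Lipschitz, and its gradient has norm at most $E_H+E_{H'}$ almost everywhere. It is therefore globally Lipschitz with that constant. As $H'\to\infty$, we have $E_{H'}\to0$ and $U_{H'}\to U$ pointwise, which proves the first claim. For the second claim, $U_1$ is $C_\psi$-Lipschitz, and $E_1\le6C_\psi\kappa^2\tau$ because $\rho\ge\frac12$ and $\tau\ge2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cert}]
The point $\theta(\mu)$ is a local minimizer of $\max_j(-\hat U^j_\mu)+3\alpha\|\cdot-\theta_t\|$. By (C1) and (C2), there are a probability vector $\omega$ and vectors $v_j\in\partial\hat U^j_\mu(\theta(\mu))$ with $\|\sum_j\omega_jv_j\|\le3\alpha$. By (C3), $v_j=\E_\mu Z^j$ for some $Z^j\in\partial\F^j(\theta(\mu))$. Near an interior point of $\cB_t$, every Jacobian of $\F^j$ has rows of norm at most $G$. Limits and convex combinations preserve this bound.
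\end{proof}

\begin{lemma}\label{lem:elem}
Let $B\ge1$ and $f:\cX\to[-B,B]$.
\begin{itemize}
\item[(a)] Pointwise, $f^2\le10B\log\cosh(f/2)$.
\item[(b)] Let $\hat f$ be the mean of $f$ over $D$ independent samples from $p$. For $0<\vartheta\le1/B$ and $w>0$, with probability at least $1-2e^{-w}$,
\[
|\hat f-\E_pf|\le\vartheta\,\E_pf^2+\frac{w}{\vartheta D}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) For $v\ge0$, $\sinh v\ge v$ gives $\tanh v\ge v/\sqrt{1+v^2}$. Integrating,
$\log\cosh v\ge\sqrt{1+v^2}-1\ge v^2/(2+v)$.
Take $v=|f|/2$ and use $8+2B\le10B$.

(b) Since $e^v\le1+v+v^2$ for $|v|\le1$, we have $\E_pe^{\pm\vartheta f}\le\exp(\pm\vartheta\E_pf+\vartheta^2\E_pf^2)$. Multiply over the samples and apply Markov's inequality for each sign.
\end{proof}

\section{Proof of Theorem~\ref{thm:critic}}

Let $\cL(\mu)=\E_p\log\mu(x)$. Then $\cL(\mu_z)\in[-B,0]$ for every program $z$. At each of the first $K$ positions of a program there are at most $W$ possible instructions.

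\subsection{A Failed Test Yields an Improving Tilt}\label{app:tilt}

We show that the following holds with probability at least $1-\delta'/2$ over the sign vectors. For every program $z$ with $|z|\le K$ such that $\mu_z$ is not $\beta$-calibrated, appending some tilt raises $\cL$ by at least $4c$.

Fix a word $z$ of length $k\le K$ and an index $j$. Condition on the sign vectors of positions $1,\dots,k$. This fixes $\mu=\mu_z$ and $q=q_\mu^j$. Suppose that $\xi=\E_pq-\E_\mu q$ has norm greater than $\beta$. Let $\sigma=\sigma_{k+1,n}$, which is independent of the conditioning, and let $\phi$ be the clipped function in \eqref{eq:tilt}.

We have $\E\langle\sigma,\xi\rangle^2=\|\xi\|^2$ and $\E\langle\sigma,\xi\rangle^4\le3\|\xi\|^4$. The Paley--Zygmund inequality and symmetry give
\[
\Pr\big(\langle\sigma,\xi\rangle\ge\beta/2\big)\ge\tfrac12\cdot\tfrac{(3/4)^2}{3}=\tfrac3{32}.
\]
By Hoeffding's inequality, the clipping error at each $x$ satisfies
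\[
\E_\sigma\big|\langle\sigma,q(x)\rangle-\phi(x)\big|\le\int_L^\infty2e^{-v^2/2}\,dv\le\frac2Le^{-L^2/2}\le\frac{\beta}{256}.
\]
By Markov's inequality, $\E_p|\langle\sigma,q\rangle-\phi|+\E_\mu|\langle\sigma,q\rangle-\phi|$ exceeds $\beta/4$ with probability at most $1/32$. Hence $\E_p\phi-\E_\mu\phi\ge\beta/4$ with probability at least $1/16$.

On this event, let $\mu'$ be the result of $\mathrm{Tilt}(j,n)$. Drop the last term of \eqref{eq:tilt}, and use $\log(1+v)\ge v-v^2$ for $|v|\le\frac12$. Since $|\phi-\E_\mu\phi|\le2L$,
\[
\cL(\mu')-\cL(\mu)\ge\log(1-c)+\frac{\eta\beta}4-4\eta^2L^2\ge-2c+\frac{\eta\beta}8=4c .
\]
The $N$ choices of $n$ are independent, so all of them fail with probability at most $(15/16)^N$. There are at most $(m+1)(K+1)W^K$ pairs $(z,j)$. The claim follows from \eqref{eq:N} and a union bound.

\subsection{Each Stage Contracts the Remaining Gain}\label{app:contract}

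Condition on all sign vectors. For $i=0,\dots,I$, define
\[
\Delta_i=\sup_u\big\{\cL(\mu_{z_iu})-\cL(\mu_{z_i})-c_i|u|\big\}\in[0,B],
\]
where $u$ ranges over all finite extensions, including the empty one. We show that for $i<I$, conditionally on the earlier stages,
\begin{equation}\label{eq:contract}
\Delta_{i+1}\le\Delta_i/2+c/4\qquad\text{with probability at least }1-\delta'/(2I).
\end{equation}
For an extension $u$, put
\[
f_u=\log\frac{\mu_{z_iu}}{\mu_{z_i}},\qquad
\Phi(u)=\E_pf_u-c_{i+1}|u|,\qquad
Y(u)=2\Delta_i+c-\Phi(u).
\]
Note that $|f_u|\le B$. Since $c_{i+1}-c_i=c/I$, we have $\Phi(u)\le\Delta_i-c|u|/I$. Therefore $Y(u)\ge c+c|u|/I$, and
\begin{equation}\label{eq:length}
c\,(|u|+1)\le I\,Y(u).
\end{equation}

\emph{Variance.} Append $\mathrm{Average}(|z_i|)$ to $z_iu$. This gives an extension of length $|u|+1$ with output $(\mu_{z_i}+\mu_{z_iu})/2$. Using $\log\frac{1+e^f}2=\frac f2+\log\cosh\frac f2$ and the definition of $\Delta_i$,
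\[
\tfrac12\E_pf_u+\E_p\log\cosh(f_u/2)\le\Delta_i+c_i(|u|+1).
\]
Now $\E_pf_u\ge\Phi(u)$, $\Delta_i-\Phi(u)/2\le Y(u)/2$ and $c_i\le2c$. With \eqref{eq:length}, this gives $\E_p\log\cosh(f_u/2)\le3I\,Y(u)$. By Lemma~\ref{lem:elem}(a),
\begin{equation}\label{eq:var}
\E_pf_u^2\le30BI\,Y(u).
\end{equation}

\emph{Concentration.} The functions $f_u$ do not depend on the batch of stage $i$. Apply Lemma~\ref{lem:elem}(b) with $\vartheta=1/(600BI)$ and $w=|u|\iota$ to each $u$ with $1\le|u|\le\ell$. Since $|z_i|+\ell\le K$, there are at most $W^k$ such extensions of length $k$. The total failure probability is thus at most
\[
2\sum_{k\ge1}W^ke^{-k\iota}=2\sum_{k\ge1}\Big(\frac{\delta'}{8I}\Big)^k\le\frac{\delta'}{2I}.
\]
Outside this event, \eqref{eq:length}, \eqref{eq:var} and the choice of $D$ give
\begin{equation}\label{eq:conc}
|\hat f_u-\E_pf_u|\le\frac{Y(u)}{20}+\frac{600BI\iota}{D}\cdot\frac{I\,Y(u)}c\le\frac{Y(u)}{10}
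\qquad\text{for all }|u|\le\ell .
\end{equation}
For the empty extension the left side is zero.

\emph{Contraction.} We have $\Phi(\emptyset)=0$, and $\Phi(u)\le B-c|u|<0$ for $|u|>\ell$. So $\Phi$ has a maximizer $u^*$ over all finite extensions, with $|u^*|\le\ell$ and $\Phi(u^*)\ge0$. The algorithm's choice $\hat u$ maximizes $\hat f_u-c_{i+1}|u|$ over $|u|\le\ell$. Writing $\varrho=\Phi(u^*)-\Phi(\hat u)$, we obtain from \eqref{eq:conc}
\[
10\varrho\le Y(u^*)+Y(\hat u)=4\Delta_i+2c-2\Phi(u^*)+\varrho\le4\Delta_i+2c+\varrho .
\]
Hence $\varrho\le\Delta_i/2+c/4$. Every extension of $z_{i+1}=z_i\hat u$ also extends $z_i$, so
\[
\Delta_{i+1}=\sup_{u'}\big\{\Phi(\hat uu')-\Phi(\hat u)\big\}\le\varrho .
\]
This proves \eqref{eq:contract}.

\subsection{Final Result for the Critic}

With probability at least $1-\delta'$, the event of Appendix~\ref{app:tilt} holds and \eqref{eq:contract} holds at every stage. Then $\Delta_I\le2^{-I}B+c/2\le c$. Any single instruction appended to $z_I$ therefore raises $\cL$ by at most $\Delta_I+c_I\le3c$. Since $|z_I|\le K$, Appendix~\ref{app:tilt} shows that $\mu_{z_I}$ is $\beta$-calibrated.

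For the sample count, \eqref{eq:N} holds with $N=\mathcal O(K\log(Km)+\log(1/\delta'))$, so $\iota=\mathcal O(\log(Km/\delta'))$. Also $1/c=1536L^2/\beta^2$. Thus $ID=\mathcal O(BI^3\iota/c)=\tO(\beta^{-2}\log|\cX|)$. \qed

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:main}}

\subsection{Calibration from Markovian Samples}

The condition on $\epsilon$ ensures $\beta\le1$. Condition on the history before round $t$, which fixes $p_t$ and the test rule. In the discounted setting, the records are independent with law $p_t$.

In the average setting, condition further on everything before the $H_0$ unrecorded steps that precede a record. The first state of that record then has a law within $\kappa\rho^{H_0}$ of $d_{\theta_t}$. So the record has a conditional law within $\kappa\rho^{H_0}$ of $p_t$. Coupling the records one at a time shows that their joint law is within $ID\kappa\rho^{H_0}\le\delta'$ of the product law.

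By Theorem~\ref{thm:critic}, in either setting $\mu_t$ fails to be calibrated with conditional probability at most $2\delta'=\delta/T$. Hence, with probability at least $1-\delta$, \eqref{eq:cal} holds for $\mu_t$ and $p_t$ in every executed round. We work on this event.

\subsection{Improvement and Termination}

Let $R_t=\|\theta_{t+1}-\theta_t\|$. The objective in \eqref{eq:actor} vanishes at $\theta_t$, so $\hat U^j_{\mu_t}(\theta_{t+1})\ge3\alpha R_t$ for all $j$. Calibration of the test $q^j_{\mu_t}$ and the identity $G\beta=\alpha$ give
\[
U_H^j(\theta_{t+1})-U_H^j(\theta_t)\ge3\alpha R_t-G\beta R_t=2\alpha R_t .
\]
By Lemma~\ref{lem:trunc}, $U^j-U^j_H$ is $\alpha$-Lipschitz. Therefore
\[
U^j(\theta_{t+1})-U^j(\theta_t)\ge\alpha R_t .
\]
Multiplying by $J_{\max}$ proves part (b). Each round that does not trigger the stopping rule has $R_t=R$ and raises $U^1$ by at least $\alpha R$. Since $U^1\in[0,1]$ and $T\alpha R>1$, some round $t\le T$ triggers it.

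\subsection{Final Result for Both Reward Settings}

In the stopping round, $\hat\theta=\theta(\mu_t)$ is interior to $\cB_t$. Lemma~\ref{lem:cert} and calibration of $q^0_{\mu_t}$ give
\[
\Big\|\sum_j\omega_j\E_{p_t}Z^j\Big\|\le3\alpha+G\beta=4\alpha .
\]
By (C3), $\E_{p_t}Z^j\in\partial U_H^j(\hat\theta)$. By (C1) and Lemma~\ref{lem:trunc}, $\partial U^j_H(\hat\theta)\subseteq\partial U^j(\hat\theta)+\alpha\mathbb B$. So $\conv\bigcup_j\partial U^j(\hat\theta)$ contains a vector of norm at most $5\alpha$. Hence $\Gamma_\Lambda(\hat\theta)\le(5\alpha J_{\max})^2=\epsilon$, which is part (a).

The number of transitions is always at most $T\cdot ID\cdot(H+H_0)$. Here $H$ and $H_0$ are $\tO(\tau)$, and $T=\mathcal O(HC_\psi/\alpha)$. Theorem~\ref{thm:critic} gives
\[
ID=\tO\Big(\frac{H^2C_\psi^2}{\alpha^2}\big(H\log(|\cS||\cA|)+m\big)\Big).
\]
Multiplying these bounds yields \eqref{eq:main}.

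For Corollary~\ref{cor:main}, Lemma~\ref{lem:trunc} and (C1) give $\Gamma\le\Gamma_\Lambda\le(7C_\psi\kappa^2\tau J_{\max})^2$ everywhere. With the stated $\delta$, the failure event contributes at most $\epsilon$ to $\E[\Gamma(\hat\theta)]$. \qed

\section{Proof of Proposition~\ref{prop:lower}}

\emph{Policy class.} For each word $s$ over $\{0,1,*\}$, we define a continuous function $h_s:[0,1]\to[-1,1]$ with $h_s(0)=1$ and $h_s(1)=-1$. For the empty word, let $h_\emptyset(v)=1-2v$. For longer words, list the restrictions to the three thirds of $[0,1]$, each rescaled to $[0,1]$:
\[
h_{0s}=(h_s,\,-1,\,-1),\qquad
h_{1s}=(1,\,1,\,h_s),\qquad
h_{*s}=(h_s,\,-h_\emptyset,\,h_s).
\]
Extend $h_s$ continuously to $\R$ by $h_s(v+1)=-h_s(v)$. Then $|\int_0^\theta h_s|\le1$ for all $\theta$. Let $\cS=\{0,1,*\}^k$, $\cA=\{0,1\}$ and
\[
\pi_\theta(1|s)=\frac12+\frac14\int_0^\theta h_s(v)\,dv .
\]
Both action probabilities are at least $\frac14$ and have continuous derivatives bounded by $\frac14$. So Assumption~\ref{ass:policy} holds with $C_\psi=1$.

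\emph{MDPs.} The family is indexed by $w\in\{0,1\}^k$. The initial state is $(*,\dots,*)$. Each later state is drawn independently of the past, by replacing each letter of $w$ with $*$ independently with probability $\frac14$. The chain mixes in one step, so Assumption~\ref{ass:sampling} holds. All objectives have reward $r^i(s,a)=a$. Thus $\Gamma(\theta)=\bar h(\theta)^2/16$, where $\bar h=\E_s h_s$.

\emph{Stationary points reveal $w$.} If $w_1=0$, then $\bar h\le-\frac34+\frac14=-\frac12$ on the last two thirds of $[0,1]$. If $w_1=1$, then $\bar h\ge\frac12$ on the first two thirds. On the remaining third, $\bar h$ is the rescaled mean function for $(w_2,\dots,w_k)$. By induction, $|\bar h|\ge\frac12$ on $[0,1]$ outside the level-$k$ Cantor interval with address $w$. These $2^k$ intervals are disjoint. Since $\frac1{100}<\frac1{64}$, the fractional part of any $\theta$ with $\Gamma(\theta)\le\frac1{100}$ determines $w$.

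\emph{Sample bound.} Draw $w$ uniformly. The only information about $w$ in $n$ transitions is in the $n$ sampled states. Each coordinate is erased in all of them with probability $4^{-n}$, independently across coordinates. Given the observations, the bits at such coordinates remain independent and uniform. Any learner therefore recovers $w$ with probability at most
\[
\big(1-\tfrac12\,4^{-n}\big)^k\le\exp\big(-\tfrac12\,k\,4^{-n}\big).
\]
This is at most $e^{-1}<\frac12$ when $n\le\log_4(k/2)$. \qed

\end{document}
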